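# On the robustness of Gated Recurrent Units to additive state disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which Gated Recurrent Units (GRUs), fed with bounded inputs, tolerate a disturbance added to their state equation. The answer depends only on the zero pattern of the update gate's recurrent matrix. The network is Input-to-State Stable (ISS) with respect to its invariant cube if and only if the directed graph of this matrix is acyclic. Its worst-case response to large disturbances is then a tower of exponentials, whose height is the length of the longest path. Both results extend to deep GRUs once inter-layer arcs are added to the graph.

Two further results concern single layers initialized in the cube. The incremental ISS (δISS) condition of Bonassi, Farina and Scattolini keeps the state bounded under disturbances of amplitude up to $1/(4e)$, and this constant is optimal. If white Gaussian noise acts independently on the neurons of a chordless cycle of length $g$, and on no others, the $p$-th moment of the state stays bounded exactly when $p<g-2$, however small the noise.

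## 1. Introduction

Gated Recurrent Units (GRUs, [2]) are widely used as black-box models for estimation and predictive control. These applications need stability guarantees, and several inequalities on the weights of recurrent networks are available for this purpose, see e.g. [3].

For GRUs, Bonassi, Farina and Scattolini [1] showed that the cube $[-1,1]^n$ is invariant and that every trajectory enters it in finite time. They also gave sufficient conditions for ISS [4] and δISS [9] on bounded sets of initial states. The δISS condition has since supported the design of predictive controllers [5], including a scheme that estimates and rejects piecewise-constant state and output disturbances [6]. Similar conditions, stated on compact invariant sets, have recently been obtained for other gated architectures [7, 8].

The perturbations considered in [1] are the input and a bias. Both pass through the activation functions, so they cannot move the state out of the cube. Robust predictive control and moving horizon estimation [9, 10], which are among the motivations of [1], commonly involve a disturbance added directly to the state equation. Such a disturbance can leave the cube, and the finite-time return proved in [1] suggests that the network will recover.

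Two known facts call for caution. Saturated update gates create slow modes [11, 12], and globally stable nonlinear systems can be destabilized by vanishing disturbances [13, 14]. It appears, however, that no characterization is available of the GRUs that are robust to state disturbances.

This paper has two aims. The first is to settle the question for bounded disturbances. Robustness holds exactly when the update gates have no feedback among themselves, meaning that a directed graph read from their weights is acyclic. It therefore fails for almost every choice of weights, even among those satisfying the δISS condition. For single layers, we also find the optimal disturbance margin implied by that condition and the growth rate of the time needed to enter the cube.

The second aim is to treat white Gaussian noise in single-layer networks. The same graph decides whether all moments of the state are bounded. When the noise is confined to a chordless cycle, the exact critical moment is obtained from the theory of Brownian motion in cones [15–17].

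Section 2 introduces the disturbed model. Sections 3 and 4 state the results for single-layer and deep GRUs, and Section 5 applies them to two explicit networks. The longer proofs are in the appendices.

**Notation and preliminaries.** We write $\|\cdot\|$ for the infinity norm of vectors and matrices, $\|\cdot\|_2$ for the Euclidean norm, and $\|\boldsymbol w\|=\sup_k\|w(k)\|$. The value of $x$ at the next instant is $x^+$, the transpose of $v$ is $v'$, and $(t)_+=\max(t,0)$. The symbol $\circ$ is the element-wise product, $\sigma(t)=1/(1+e^{-t})$, and $\phi=\tanh$. Towers of exponentials are defined by $\exp_0(s)=s$ and $\exp_{m+1}(s)=e^{\exp_m(s)}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [4]. The positive constants $c,C$ may change from line to line and never depend on the input sequence.

## 2. Disturbed single-layer GRU model

Consider the GRU of [1], with state $x\in\mathbb R^n$ and an additive disturbance $w$:

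$$
\begin{cases}
x^+=F(x,u)+w,\qquad F(x,u)=z\circ x+(1-z)\circ r,\\
z=\sigma(W_zu+U_zx+b_z),\\
f=\sigma(W_fu+U_fx+b_f),\\
r=\phi\big(W_ru+U_r(f\circ x)+b_r\big).
\end{cases}\tag{1}
$$

**Assumption 1.** The input satisfies $\|u(k)\|\le1$ for all $k$.

Let $\mathcal X=[-1,1]^n$ and $d_j=(|x_j|-1)_+$, so that $\|d\|$ is the distance of $x$ from $\mathcal X$. Denote the entries of $U_z$ by $a_{ji}$, and set $a=\|U_z\|$ and $b=\|[W_z\ \ b_z]\|$. Then

$$
|\sigma^{-1}(z_j)-(U_zx)_j|\le b,\qquad |r_j|<1.\tag{2}
$$

The δISS condition of [1, Corollary 1] is $\nu<0$, where the *residual* is

$$
\nu=\|U_r\|\Big(\tfrac14\|U_f\|+\bar\sigma_f\Big)+\frac14\,\frac{1+\bar\phi_r}{1-\bar\sigma_z}\,\|U_z\|-1 .\tag{3}
$$

Here $\bar\sigma_\star=\sigma(\|[W_\star\ \ U_\star\ \ b_\star]\|)$ for $\star\in\{z,f\}$, and $\bar\phi_r=\phi(\|[W_r\ \ U_r\ \ b_r]\|)$. It is proved in [1] that $\nu<0$ makes $F(\cdot,u)$ a contraction on $\mathcal X$ in the infinity norm, with a rate $q<1$ independent of $u$.

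**Definition 1 (Gate graph).** The gate graph $\mathcal G$ has the neurons as vertices and an arc $i\to j$ whenever $a_{ji}\ne0$. A loop counts as a cycle of length one. A cycle is *chordless* if $\mathcal G$ has no other arc between its vertices. If $\mathcal G$ is acyclic, the *level* of a neuron is the number of arcs in the longest path ending at it, and the *height* $H$ is the largest level.

The following two lemmas are used throughout.

**Lemma 1.** *For every neuron $j$ and every $k\ge1$,*

$$
d_j(k)\le d_j(0)\prod_{t<k}z_j(t)+\max_{0\le t<k}\Big|\sum_{l=t}^{k-1}w_j(l)\Big|.\tag{4}
$$

*In particular $d_j^+\le z_jd_j+|w_j|$, and an undisturbed neuron that starts in $[-1,1]$ stays there.*

*Proof.* Let $\Pi_t=\prod_{l=t}^{k-1}z_j(l)$, so that $0<\Pi_0<\dots<\Pi_k=1$. Unrolling (1) gives

$$
x_j(k)=\Pi_0x_j(0)+\sum_{t<k}(\Pi_{t+1}-\Pi_t)r_j(t)+\sum_{t<k}\Pi_{t+1}w_j(t).
$$

The first two terms together have modulus at most $1+\Pi_0d_j(0)$. Summation by parts shows that the third is a convex combination of the sums appearing in (4). ∎

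**Lemma 2.** *There exists $v\ne0$ with $(U_zv)_j>0$ for all $j$ in the support of $v$ if and only if $\mathcal G$ has a cycle. In that case $v$ can be chosen with $(U_zv)_j=1$ on its support.*

*Proof.* If $\mathcal G$ is acyclic, a neuron $j$ of least level in the support of $v$ has $(U_zv)_j=0$. Otherwise take a shortest cycle, which is chordless. Set $v_i=1/a_{ji}$ for each of its arcs $i\to j$, and $v_i=0$ off the cycle. ∎

Far out along such a direction $v$, the gate of every displaced neuron is exponentially close to $1$. These neurons then integrate the disturbance.

## 3. Robustness properties of single-layer GRUs

### 3.1. Bounded disturbances

**Definition 2 (ISS with respect to $\mathcal X$).** System (1) is ISS with respect to $\mathcal X$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$
\|d(k)\|\le\beta(\|d(0)\|,k)+\gamma(\|\boldsymbol w\|)
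$$

for every $k$, every $x(0)\in\mathbb R^n$, and all input and disturbance sequences.

The worst-case response $\Gamma(s)$ is the supremum of $\|d(k)\|$ over all $k$, all $x(0)\in\mathcal X$, all inputs, and all disturbances with $\|\boldsymbol w\|\le s$.

**Theorem 1.** *The following are equivalent:*

1. *$\mathcal G$ is acyclic;*
2. *system (1) is ISS with respect to $\mathcal X$;*
3. *$\Gamma(s)<\infty$ for every $s$.*

*If $\mathcal G$ is acyclic with height $H$, then for all sufficiently large $s$*

$$
\exp_H(cs)\le\Gamma(s)\le\exp_H(Cs).\tag{5}
$$

*If $\mathcal G$ has a cycle, then for every $\varepsilon>0$ there is a disturbance with*

$$
\|w(0)\|\le C\log(2+1/\varepsilon),\qquad \|w(k)\|\le\min(\varepsilon,C/k)\quad(k\ge1),
$$

*under which $\|x(k)\|\to\infty$ for every $x(0)\in\mathcal X$ and every input.*

*Proof.* See Appendix A. ∎

**Remark 1.** One nonzero diagonal entry of $U_z$ is enough to create a cycle, so almost every GRU falls in the second case. The destabilizing disturbance has finite energy. It also works against every input, so no feedback controller can prevent the divergence.

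For a δISS network, Theorem 1 also decides whether disturbed trajectories stay in a tube around the nominal ones.

**Corollary 1.** *Let $\nu<0$, and let $\hat x$ be an undisturbed trajectory driven by the same input as $x$. There exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that*

$$
\|x(k)-\hat x(k)\|\le\beta(\|x(0)-\hat x(0)\|,k)+\gamma(\|\boldsymbol w\|)
$$

*for all $x(0)\in\mathbb R^n$, $\hat x(0)\in\mathcal X$, inputs and disturbances, if and only if $\mathcal G$ is acyclic.*

*Proof.* Necessity follows from Theorem 1, because $\hat x$ stays in $\mathcal X$. For sufficiency, let $p$ be the component-wise projection of $x$ onto $\mathcal X$. With subscripts indicating where the gates are evaluated,

$$
F(x,u)-F(p,u)=z_x\circ(x-p)+(1-z_x)\circ(r_x-r_p)+(z_x-z_p)\circ(p-r_p).
$$

Since $f_x\circ x-f_p\circ p=f_x\circ(x-p)+(f_x-f_p)\circ p$, this difference has norm at most $C\|d\|$. Contraction on $\mathcal X$ then gives

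$$
\|x^+-\hat x^+\|\le q\|x-\hat x\|+C\|d\|+\|w\|.
$$

Iterate this inequality, insert the ISS bound on $\|d\|$, and use $\|d(0)\|\le\|x(0)-\hat x(0)\|$. Splitting the resulting geometric sum at $k/2$ yields the claim. ∎

Although the δISS condition does not exclude cycles, it provides a margin that is independent of the size of the network.

**Theorem 2.** *Let $\nu_0>-1$ and*

$$
s_0=\frac1{4e\,(1+\nu_0)}.
$$

*Every GRU (1) with $\nu\le\nu_0$ satisfies $\Gamma(s_0)<\infty$. For every $s>s_0$ there is a one-neuron GRU with $\nu<\nu_0$ and $\Gamma(s)=\infty$. In particular, the optimal margin guaranteed by the condition $\nu<0$ is $1/(4e)$.*

*Proof.* If $a=0$, Theorem 1 applies, so let $a>0$. From (3) we have $s_0\le(1-\bar\sigma_z)/(ea)$. If $\|d\|\le1/a$, the argument of $z_j$ is at most $\sigma^{-1}(\bar\sigma_z)+1$, and hence $1-z_j\ge(1-\bar\sigma_z)/e$. Lemma 1 gives

$$
d_j^+\le\frac1a-\frac{1-\bar\sigma_z}{ea}+s_0\le\frac1a ,
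$$

so $\Gamma(s_0)\le1/a$.

Given $s>s_0$, choose $\alpha$ with $1/(es)<\alpha<4(1+\nu_0)$. Take $n=1$ and $U_z=\alpha e^{-b_z}$, with all parameters other than $U_z$ and $b_z$ equal to zero. As $b_z\to\infty$ we have $1+\nu\to\alpha/4$, so $\nu<\nu_0$ for large $b_z$. For $w=s$ and $x\ge0$,

$$
x^+\ge x+s-xe^{-U_zx-b_z}\ge x+s-\frac1{e\alpha}.
$$

The trajectory starting from the origin therefore diverges. ∎

The gate graph also governs the undisturbed network. For $w=0$, let $T(\lambda)$ be the largest number of steps needed to enter $\mathcal X$, over all $\|x(0)\|\le\lambda$ and all inputs. The proof of [1, Lemma 2] bounds $T(\lambda)$ with exponential rate $\|U_z\|+2\|U_r\|$. The true rate is

$$
\theta=\max_{S\ne\emptyset}\ \max_{\|v\|\le1,\ \operatorname{supp}v\subseteq S}\ \min_{j\in S}\,(U_zv)_j\ \ge0,
$$

where $S$ ranges over sets of neurons. By Lemma 2, $\theta>0$ exactly when $\mathcal G$ has a cycle.

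**Theorem 3.** *For all sufficiently large $\lambda$,*

$$
\begin{aligned}
c\log\lambda&\le T(\lambda)\le C\log\lambda &&\text{if $\mathcal G$ is acyclic},\\
c\lambda^{-1}e^{\theta\lambda}&\le T(\lambda)\le C\lambda e^{\theta\lambda}&&\text{otherwise.}
\end{aligned}
$$

*Proof.* See Appendix A. ∎

### 3.2. Gaussian noise

**Assumption 2.** The vectors $w(k)$ are independent and Gaussian, with zero mean and covariance $Q$. The initial state is deterministic, and $u(k)$ is a measurable function of $w(0),\dots,w(k-1)$.

This allows both open-loop inputs and state feedback. We say that the state *escapes* if

$$
\lim_{N\to\infty}\frac1N\sum_{k<N}\mathbb P(\|x(k)\|\le R)=0\qquad\text{for every }R.
$$

A state that escapes is not bounded in probability.

**Theorem 4.** *Let Assumption 2 hold.*

1. *If $\mathcal G$ is acyclic, then $\sup_k\mathbb E\,e^{t\|x(k)\|}<\infty$ for every $Q$ and every $t>0$.*
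2. *If $\mathcal G$ has a cycle and $Q\succ0$, then $\sup_k\mathbb E\|x(k)\|^p=\infty$ for some $p>0$ that is unaffected by rescaling $Q$. Moreover, the state escapes for all $Q$ in a nonempty open cone of positive definite matrices.*

*Proof.* See Appendix A. ∎

To locate the critical moment, suppose that the noise acts only on a set $S$ of $g$ neurons, where it has covariance $Q_S\succ0$. Let $U_S$ be the corresponding principal submatrix of $U_z$, and define

$$
K=\{\zeta\in\mathbb R^g:\ U_SQ_S^{1/2}\zeta>0\ \text{component-wise}\}.
$$

This cone is nonempty whenever $U_S$ is invertible. A nonempty $K$ carries a positive harmonic function $\psi$ that vanishes on $\partial K$ and is homogeneous of some degree $\mu\ge1$. For $g=1$ one has $\mu=1$. For $g\ge2$, the number $\mu(\mu+g-2)$ is the first Dirichlet eigenvalue of the intersection of $K$ with the unit sphere [15–17].

**Theorem 5.** *Let Assumption 2 hold, let $x(0)\in\mathcal X$, let the noise act only on $S$ with $Q_S\succ0$, and suppose $K\ne\emptyset$.*

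1. *For every $p>0$ with $p\ge\mu-2$, one has $\sup_k\mathbb E\|x(k)\|^p=\infty$. If $\mu\le2$, the state escapes.*
2. *If $S$ is the vertex set of a chordless cycle, then $\sup_k\mathbb E\|x(k)\|^p<\infty$ for every $0<p<\mu-2$.*

*Proof.* See Appendix A. ∎

**Corollary 2.** *Let Assumption 2 hold and $x(0)\in\mathcal X$. Suppose that independent noises of positive variances act on the neurons of a chordless cycle of length $g$, and on no others. Then, for $p>0$,*

$$
\sup_k\mathbb E\|x(k)\|^p<\infty\iff p<g-2 .
$$

*The state escapes if $g\le2$ and is bounded in probability if $g\ge3$.*

*Proof.* The cone $K$ is an orthant, so $\psi(\zeta)=\prod_j|\zeta_j|$ and $\mu=g$. ∎

**Remark 2.** The case $g=1$ shows that, for almost every GRU, arbitrarily weak Gaussian noise on any single neuron makes the state escape. This statement is asymptotic and gives no estimate of the time at which the effect becomes visible.

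**Remark 3.** These failures can be removed without retraining. Feed the update gate with the projection of $x$ onto $\mathcal X$ in place of $x$. The undisturbed model is unchanged on $\mathcal X$, while $z_j\le\bar\sigma_z$ now holds everywhere. The proof of Lemma 1 then gives $\|d^+\|\le\bar\sigma_z\|d\|+\|w\|$.

## 4. Robustness properties of deep GRUs

Following [1], a deep GRU with $M$ layers feeds each layer with the updated state of the previous one:

$$
x^{i,+}=F^i(x^i,u^i)+w^i,\qquad u^1=u,\qquad u^i=x^{i-1,+}\quad(i\ge2).\tag{6}
$$

Its gate graph contains the gate graphs of all layers. For $i\ge2$, it also has an arc from neuron $l$ of layer $i-1$ to neuron $j$ of layer $i$ whenever $(W_z^i)_{jl}\ne0$. The objects $\mathcal X$, $d$, $H$ and $\Gamma$ now refer to the whole network.

**Proposition 1.** *Theorem 1 holds for the deep GRU (6) with this gate graph.*

*Proof.* See Appendix B. ∎

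Cycles can occur only within layers, so depth does not affect whether the network is ISS. It does affect the gain. Suppose that every $U_z^i$ vanishes and that the matrices $W_z^i$ have no zero entries. Then $H=M-1$, and each additional layer adds one exponential to (5).

## 5. Illustrative example

Consider $n\ge2$ neurons with a scalar input and

$$
z_j=\sigma(x_{j-1}/2),\qquad r_j=\phi(u).
$$

Setting $x_0=0$ gives a *chain*, and setting $x_0=x_n$ gives a *ring*. Both networks have residual

$$
\nu=\frac{1+\tanh1}{8\,\sigma(-1/2)}-1\approx-0.42 .
$$

Hence both are δISS on $\mathcal X$, and by Theorem 2 both tolerate disturbances of amplitude $0.157$. Table 1 shows how they differ.

| | Chain | Ring |
|---|---|---|
| ISS with respect to $\mathcal X$ | yes | no |
| $\Gamma(s)$ for large $s$ | $\exp_{n-1}(\Theta(s))$ | $\infty$ |
| Entry time $T(\lambda)$ | $\Theta(\log\lambda)$ | $e^{\lambda/2+O(\log\lambda)}$ |
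| Bounded moments for $Q=\varepsilon I$, $x(0)\in\mathcal X$ | all | $p<n-2$ |

*Table 1: Two GRUs with the same δISS residual.*

Let $u=0$ and $w_j=s$ for all $j$. Starting from the origin, all neurons of the ring obey $x^+=x-x\sigma(-x/2)+s$. Since $\max_x x\sigma(-x/2)<0.557$, the ring diverges for $s=0.56$.

The chain has the equilibrium $x_j=s(1+e^{x_{j-1}/2})$. For $s=1$, its first five components are approximately

$$
2,\qquad 3.7,\qquad 7.4,\qquad 42,\qquad 1.2\cdot10^{9}.
$$

Under isotropic Gaussian noise of any positive variance, the ring needs three neurons to be bounded in probability. It needs four for $\mathbb E\|x(k)\|$ to stay bounded, and five for $\mathbb E\|x(k)\|^2$.

## 6. Conclusions

A single-layer or deep GRU is ISS under additive state disturbances exactly when its gate graph is acyclic, and the longest path then fixes the order of the gain. For single layers, the δISS residual of [1] determines a sharp disturbance margin, and the gate graph governs the entry time into the cube and the finiteness of moments under Gaussian noise. The exact critical moment has been found for noise confined to a chordless cycle. For general gate graphs, Theorems 4 and 5 give only upper bounds on it.

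## Appendix A. Proofs for single-layer GRUs

The first lemma makes precise the statement that neurons with saturated gates integrate the disturbance.

**Lemma 3.** *Let $\xi(0),\dots,\xi(N)$ be vectors supported on a set $S$ of neurons. Put*

$$
\eta(k)=x(0)+\sum_{t<k}w(t)-\xi(k),
$$

*and let $m(k)\ge1+3\max_{t\le k}\|\eta(t)\|$. If*

$$
\sum_{t<N}\big(1+m(t)+\|\xi(t)\|\big)\exp\Big(b+a\,m(t)-\min_{j\in S}(U_z\xi(t))_j\Big)\le1,\tag{7}
$$

*then $\|x(k)-\xi(k)\|\le m(k)$ for all $k\le N$, whatever the input.*

*Proof.* For $j\notin S$, Lemma 1 gives $|x_j(k)|\le1+|\eta_j(0)|+2\max_{t\le k}|\eta_j(t)|\le m(k)$. For $j\in S$,

$$
x_j(k)-\xi_j(k)=\eta_j(k)+\sum_{t<k}(1-z_j(t))\,(r_j(t)-x_j(t)).
$$

Suppose that the claim holds before time $k$. By (2) and the inequality $1-\sigma(y)\le e^{-y}$, each summand is bounded in modulus by the corresponding term of (7). Hence $|x_j(k)-\xi_j(k)|\le|\eta_j(k)|+1\le m(k)$. ∎

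### Proof of Theorem 1

The implication (2)⇒(3) is immediate. It suffices to treat the two cases for $\mathcal G$.

*Case a. $\mathcal G$ is acyclic.* If $d_i\le E$ for all in-neighbours $i$ of a neuron $j$, then (2) gives

$$
(1-z_j)^{-1}\le1+\exp(b+a+aE).\tag{8}
$$

Define $\gamma_{-1}=0$ and

$$
\gamma_m(s)=s\big(1+\exp(b+a+a\gamma_{m-1}(s))\big).
$$

For $m\ge0$ these are $\mathcal K_\infty$ functions, nondecreasing in $m$. By induction, $\gamma_m(s)\le\exp_m(Cs)$ for large $s$.

Let $V=\sum_jd_j$ and $\Delta=\sum_j(1-z_j)d_j$. Since $(1-z_j)d_j\le\Delta$, induction on the level and (8) show that $d_j\le\gamma_m(\Delta)$ at level $m$. Hence $\Delta\ge\chi(V)$, where $\chi(V)=\gamma_H^{-1}(V/n)$. Lemma 1 yields

$$
V^+\le V-\chi(V)+n\|w\|.\tag{9}
$$

We conclude by the usual ISS-Lyapunov argument [4]. With $\bar s=n\|\boldsymbol w\|$, the set $\{V\le\chi^{-1}(2\bar s)+\bar s\}$ is invariant, and outside it $V^+\le V-\chi(V)/2$. Therefore, for $k\ge1$,

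$$
V(k)\le\min\big\{V(0),\ \chi^{-1}(2V(0)/k)\big\}+\chi^{-1}(2\bar s)+\bar s .
$$

Since $\|d\|\le V\le n\|d\|$, the system is ISS with respect to $\mathcal X$.

Now let $x(0)\in\mathcal X$ and $\|\boldsymbol w\|\le s$. By induction on the level, (8) gives $(1-z_j)\gamma_m(s)\ge s$ at level $m$. By Lemma 1, $d_j(k)\le\gamma_m(s)$ for all $k$. This proves the upper bound in (5).

For the lower bound, take a longest path $j_0\to\dots\to j_H$, so that $j_m$ has level $m$. Let $\epsilon_m=\operatorname{sign}a_{j_{m+1}j_m}$ for $m<H$, and $\epsilon_H=1$. Apply the constant disturbance $w_{j_m}=\epsilon_ms$ with $s\ge1$, leaving the other neurons undisturbed. The quantity $y_m=1+\epsilon_mx_{j_m}$ is nonnegative and satisfies $y_m^+\ge z_{j_m}y_m+s$.

Set $L_m=\liminf_k\epsilon_mx_{j_m}(k)$, so that $L_0\ge s-1$. For $m\ge1$, each in-neighbour of $j_m$ other than $j_{m-1}$ is undisturbed or has level at most $m-2$. The argument of the gate $z_{j_m}$ therefore has lower limit at least

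$$
P_m=|a_{j_mj_{m-1}}|L_{m-1}-a(1+\gamma_{m-2}(s))-b .
$$

It follows that $L_m\ge s(1+e^{P_m})-1\ge e^{P_m}$. Since $1+\gamma_{m-2}(s)=o(\exp_{m-1}(cs))$ for every $c>0$, induction gives $L_m\ge\exp_m(cs)$ for large $s$, with $c$ decreased at each step. This proves (5).

*Case b. $\mathcal G$ has a cycle.* Take $v$ as in Lemma 2, with $(U_zv)_j=1$ on its support $S$. Define

$$
\xi(t)=3\log(t+k_0)\,v,\qquad w(0)=\xi(0),\qquad w(t+1)=\xi(t+1)-\xi(t).
$$

Apply Lemma 3 with time $1$ as the initial instant. Then $\eta$ is constantly equal to $F(x(0),u(0))\in\mathcal X$, so we may take $m=4$. For every $N$, the sum in (7) is at most

$$
C\sum_{t\ge0}(t+k_0)^{-3}\log(t+k_0),
$$

which is below $1$ for large $k_0$. Hence $\|x(t+1)-\xi(t)\|\le4$ for all $t$, and the state diverges. Since $\|w(t+1)\|\le3\|v\|/(t+k_0)$, the choice $k_0=C(1+1/\varepsilon)$ gives the stated bounds. In particular, (3) fails. ∎

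### Proof of Theorem 3

Since $w=0$, each $d_j$ is nonincreasing. Thus $\|x(k)\|\le\lambda$ for all $k$, where we take $\lambda\ge2$. It follows that $|r_j|\le1-\delta$ with $\delta=e^{-C\lambda}$, and

$$
|x_j^+|-(1-\delta)\le z_j\big(|x_j|-(1-\delta)\big).\tag{10}
$$

While $x\notin\mathcal X$, let $S=\{j:|x_j|>1\}$. Apply the definition of $\theta$ to the restriction of $x/\lambda$ to $S$. This gives some $j\in S$ with $(U_zx)_j\le\theta\lambda+a$, and hence $1-z_j\ge\frac12e^{-\theta\lambda-a-b}$. Select one such neuron at each step.

As long as $j\in S$, the bracket on the right of (10) lies in $(\delta,\lambda]$. Each neuron is therefore selected at most $1+2e^{\theta\lambda+a+b}\log(\lambda/\delta)$ times. This proves $T(\lambda)\le C\lambda e^{\theta\lambda}$ for every gate graph.

*Case a. $\mathcal G$ is acyclic.* Once $d_i\le1$ at all levels below $m$, each $d_j$ at level $m$ contracts at rate at most $\sigma(b+2a)$. Hence $\|x\|\le2$ after $O(\log\lambda)$ steps, and at most $T(2)$ further steps are needed. Conversely, a neuron of level $0$ started at $\lambda$ satisfies $1+x_j(k)\ge\sigma(-b)^k(1+\lambda)$, which gives the lower bound.

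*Case b. $\mathcal G$ has a cycle.* Let $(S,v)$ attain $\theta>0$. By homogeneity, $\|v\|=1$. Start from $x(0)=\lambda v$. The neurons outside $S$ stay in $[-1,1]$. As long as $\|x-\lambda v\|\le1$, those in $S$ move by at most $(\lambda+2)e^{a+b-\theta\lambda}$ per step. Thus $\|x(k)\|\ge\lambda-1$ for all $k\le e^{\theta\lambda-a-b}/(\lambda+2)$. ∎

### Two probabilistic lemmas

Let $K$ be a nonempty open convex polyhedral cone, different from $\mathbb R^g$, with harmonic function $\psi$ of degree $\mu$. Let $B$ be a standard Brownian motion, fix $y\in K$, and let $\tau_K$ be the exit time of $y+B$ from $K$. We use the classical estimate [15, 16]

$$
\mathbb P(\tau_K>t)\le Ct^{-\mu/2},\tag{11}
$$

where $C$ depends on $y$ and $K$. We also use

$$
\psi(\zeta)\le C\|\zeta\|_2^{\mu-1}\operatorname{dist}(\zeta,\partial K),\tag{12}
$$

where the distance is Euclidean, cf. [17]. To obtain (12), scale $\zeta$ to unit length and take a supporting half-space at the nearest boundary point. In the unit half-ball centered there, $\psi$ is dominated by a bounded harmonic function that vanishes on the flat face. That function grows at most linearly near the center.

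**Lemma 4.** *There are $c,D>0$ such that, for every $N\ge1$, the following hold together with probability at least $cN^{-\mu/2}$: $\tau_K>N$, $\|y+B_N\|_2\ge c\sqrt N$, and, for all $t\le N$,*

$$
\operatorname{dist}(y+B_t,\partial K)\ge t^{1/4}-D,\qquad\|y+B_t\|_2\le t+D .
$$

*Proof.* Let $X$ be the Doob transform of $y+B$ by $\psi$, with law $\widehat{\mathbb P}$. For any set $\mathcal A$ of paths on $[0,N]$,

$$
\mathbb P(y+B\in\mathcal A,\ \tau_K>N)=\psi(y)\,\widehat{\mathbb E}\big[\mathbf 1_{\mathcal A}(X)/\psi(X_N)\big].\tag{13}
$$

By homogeneity of $\psi$, the process $\|X\|_2$ is a Bessel process of dimension $g+2\mu$. Fix $0<\delta<1/(4\mu)$. Almost surely, $\|X_t\|_2\le t^{1/2+\delta}$ for large $t$. Moreover, for small $c$ and every $N\ge1$, the event $c\sqrt N\le\|X_N\|_2\le\sqrt N/c$ has probability at least $3/4$.

The process $1/\psi(X_t)$ is a positive supermartingale, and its mean is at most $Ct^{-\mu/2}$ by (11) and (13). The maximal inequality gives

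$$
\widehat{\mathbb P}\Big(\inf_{t\ge2^i}\psi(X_t)\le2^{i(\mu/2-\delta)}\Big)\le C2^{-i\delta}.
$$

By the Borel–Cantelli lemma and (12), almost surely $\operatorname{dist}(X_t,\partial K)\ge ct^{1/2-\mu\delta}\ge t^{1/4}$ for large $t$.

Hence, for large $D$, the two displayed inequalities of the lemma hold for $X$ at all times with probability at least $3/4$. Intersect this event with the one concerning $X_N$. The intersection has probability at least $1/2$, and on it $\psi(X_N)\le CN^{\mu/2}$. Now apply (13). ∎

**Lemma 5.** *Let $\kappa>0$. Suppose that for every $R\ge1$ there is $c>0$ with the following property. For all $k$ and $N\ge1$, on the event $\|x(k)\|\le R$, the conditional probability given the past of*

$$
\|x(k+t)\|>R\quad(1\le t\le N),\qquad\|x(k+N)\|\ge c\sqrt N
$$

*is at least $cN^{-\kappa}$. Then $\sup_k\mathbb E\|x(k)\|^p=\infty$ for every $p>0$ with $p\ge2\kappa-2$. If $\kappa\le1$, the state escapes.*

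*Proof.* Let $\pi_k=\mathbb P(\|x(k)\|\le R)$. Decomposing according to the last visit to the ball of radius $R$ gives, for $p\ge0$,

$$
\mathbb E\|x(k)\|^p\ge c^{1+p}\sum_{N=1}^k\pi_{k-N}N^{p/2-\kappa},\tag{14}
$$

where the left side is read as $1$ when $p=0$. If a moment of order $p>0$ were bounded, we could choose $R$ with $\pi_k\ge1/2$ for all $k$. The right side would then diverge for $p\ge2\kappa-2$, a contradiction.

Summing (14) with $p=0$ over $1\le k\le2J$ gives

$$
c\Big(\sum_{k<J}\pi_k\Big)\Big(\sum_{N=1}^JN^{-\kappa}\Big)\le2J.
$$

For $\kappa\le1$ the second factor diverges, so the state escapes. ∎

### Proof of Theorem 4

*Case a. $\mathcal G$ is acyclic.* By (9) and independence,

$$
\mathbb E\big[e^{tV^+}\mid\text{past}\big]\le e^{tV-t\chi(V)}\,\mathbb E\,e^{tn\|w\|}\le\tfrac12e^{tV}+C ,
$$

because $\chi(V)\to\infty$ as $V\to\infty$. Iterating proves the first claim.

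*Case b. $\mathcal G$ has a cycle.* Take $v$ as in Lemma 2, and note that $\|v\|\ge1/a$. Write $Q=\varsigma^2(vv'+P)$ with $\varsigma>0$ and $P\succ0$, which is possible for small $\varsigma$. Let $\rho^2=\operatorname{tr}P$ and $h=42a\rho$. We verify the hypothesis of Lemma 5 with

$$
\kappa=\tfrac78+\tfrac32h^2 .\tag{15}
$$

Fix $R$ and a large $\Lambda$. From any state of norm at most $R$, the next state lies within distance $1$ of $\Lambda v$ with probability bounded away from zero. Restart time at that instant. Since Lemma 3 holds for every input, it is enough to exhibit a sufficiently likely set of noise sequences.

The partial sums of the noise are distributed as $\varsigma(B_tv+Z_t)$. Here $B$ is a scalar Brownian motion observed at integer times, and $Z$ is an independent Gaussian walk with step covariance $P$.

Split time into consecutive blocks of lengths $1,2,4,\dots$. By Doob's inequality, the displacement of $Z$ within a block of length $2^i$ stays below $4\rho\,2^{i/2}$ with probability at least $15/16>2^{-1/8}$. The blocks are independent, and summing their displacements gives

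$$
\mathbb P\big(\|Z_t\|\le14\rho\sqrt t\ \text{ for all }t\le N\big)\ge(2N)^{-1/8}.\tag{16}
$$

Lemma 4 for the half-line shows that, with probability at least $cN^{-1/2}$,

$$
t^{1/4}-D\le B_t\le t+D\quad(t\le N),\qquad B_N\ge c\sqrt N-D .\tag{17}
$$

Let $\mathcal A$ be this event at integer times, and let $\mathcal A'$ be the event that $B_t-h\sqrt t$ satisfies (17). They differ by a shift of the Gaussian increments whose squared Euclidean norm is

$$
I=h^2\sum_{t=1}^N(\sqrt t-\sqrt{t-1})^2\le h^2(1+\log N).
$$

The likelihood ratio of this shift has third moment $e^{3I}$. Hölder's inequality therefore gives $\mathbb P(\mathcal A)\le\mathbb P(\mathcal A')^{2/3}e^{I}$. Consequently, $\mathcal A'$ and the event in (16) occur together with probability at least $cN^{-\kappa}$.

On their intersection, use Lemma 3 with $\xi(t)=(\Lambda+\varsigma B_t)v$ and $m(t)=4+42\varsigma\rho\sqrt t$. We have

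$$
\min_{j\in S}(U_z\xi(t))_j-a\,m(t)=\Lambda-4a+\varsigma(B_t-h\sqrt t)\ge\Lambda-4a+\varsigma(t^{1/4}-D).
$$

The other factor in (7) is at most $C(1+\Lambda+t)$. Thus (7) holds for large $\Lambda$, uniformly in $N$, and

$$
\|x(t)\|\ge\|\xi(t)\|-m(t)\ge\frac{\Lambda-4a+\varsigma(B_t-h\sqrt t)}a .
$$

For large $\Lambda$ this exceeds $R$ at all $t\le N$, and it is at least $c\sqrt N$ at $t=N$. The initial step affects only the constants, so Lemma 5 applies.

The exponent (15) does not depend on $\varsigma$, so it is unaffected by rescaling $Q$. It is below $1$ when $h^2<1/12$. The matrices $\varsigma^2(vv'+P)$ with $P\succ0$ satisfying this restriction form a nonempty open cone. ∎

### Proof of Theorem 5

The neurons outside $S$ stay in $[-1,1]$ throughout, and we consider only states with this property.

*Part 1.* We verify the hypothesis of Lemma 5 with $\kappa=\mu/2$. Fix $y\in K$, a radius $R$ and a large $\Lambda$. From any state of norm at most $R$, the components in $S$ land within distance $1$ of $Q_S^{1/2}(\Lambda+1)y$ with probability bounded away from zero. Restart time at that instant.

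Write the partial sums of the noise as $Q_S^{1/2}B_t$, and let

$$
\xi(t)=Q_S^{1/2}(\Lambda y+y+B_t),
$$

extended by zero outside $S$. Then $\|\eta\|\le1$, so we may take $m=4$. Each linear form defining $K$ is bounded below on $K$ by a positive multiple of the distance to $\partial K$. On the event of Lemma 4 we therefore have

$$
\min_{j\in S}(U_z\xi(t))_j\ge c(\Lambda+t^{1/4}-D),\qquad\|\xi(t)\|\le C(1+\Lambda+t).
$$

For large $\Lambda$, condition (7) holds uniformly in $N$. Lemma 3 gives $\|x(t)\|\ge c(\Lambda-D)/a-4>R$ for all $t\le N$. It also gives $\|x(N)\|\ge c\sqrt N-C\Lambda$. Together with $\|x(N)\|>1$, this implies $\|x(N)\|\ge c\sqrt N$ for a smaller $c$. Lemma 5 now applies.

*Part 2.* Label the cycle by $j\in\mathbb Z/g\mathbb Z$, with arcs $j\to j+1$. Multiply $x_j$, $r_j$ and $w_j$ by $\operatorname{sign}a_{j+1,j}$, and keep the same names. The cone $K$ then corresponds to the positive orthant of the state coordinates.

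Set $y_j=(x_j-1)_+$. Since $z_jx_j+(1-z_j)r_j\le1+y_j$ and the cycle is chordless,

$$
y_j^+\le(y_j+w_j)_+,\qquad y_j=0\ \Longrightarrow\ z_{j+1}\le\bar z:=\sigma(2a+b)<1.\tag{18}
$$

The first relation compares $y_j$ with Lindley's recursion [18]. It implies that $y_j(k)=0$ whenever the walk $\Sigma_j(k)=\sum_{t<k}w_j(t)$ is at a running minimum no greater than $-y_j(0)$.

*Step 1: collapse of a large state.* We claim that there is $C$ with the following property. For every $A\ge1$ and all sufficiently large $\lambda=\|x(0)\|$,

$$
\mathbb P\big(\|x(k)\|>\lambda/4\ \text{ for all }k\le A\lambda^2\big)\le CA^{-\mu/2},\tag{19}
$$

uniformly in the initial state and the input.

Let $\tau_0$ be the first time at which some $y_j$ vanishes. Before $\tau_0$ we have $\lambda+\Sigma_j(k)>0$ for all $j$. By Brownian scaling and continuity of paths, the upper limit of $\mathbb P(\tau_0>A\lambda^2/2)$ as $\lambda\to\infty$ is bounded by the probability that a Brownian motion with the same covariance, started at $(2,\dots,2)$, stays in the positive orthant until time $A/2$. By (11), this is at most $CA^{-\mu/2}$.

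Suppose now that $\tau_0\le A\lambda^2/2$ and $y_j(\tau_0)=0$. By Lemma 1, with probability tending to one, $\|x(k)\|\le\lambda^2$ for all $k\le A\lambda^2$. After $\tau_0$, consider $g$ consecutive windows of lengths

$$
N_i=\big\lceil\lambda^{4^{i-g}}\big\rceil,\qquad i=1,\dots,g.
$$

Restart the walks from zero in each window. With probability tending to one, in window $i$ each of the $g$ walks

- has all its steps bounded in modulus by $\log N_i$,
- has oscillation at most $N_i^{0.6}$, and
- falls below $-N_i^{0.4}$.

Assume that $y_{j+i-1}\le N_i^{0.2}$ at the start of window $i$, as is the case for $i=1$. Its walk must descend from $-N_i^{0.2}$ to $-N_i^{0.4}$ in steps of size at most $\log N_i$. For large $\lambda$, it therefore sets at least $N_i^{0.3}$ new minima below $-N_i^{0.2}$ before the window ends. At each of these times, $y_{j+i-1}=0$ and $z_{j+i}\le\bar z$ by (18). At the end of the window, Lemma 1 gives

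$$
d_{j+i}\le\lambda^2\,\bar z^{\,N_i^{0.3}}+N_i^{0.6}\le2N_i^{0.6}.
$$

For $i<g$ this is at most $N_{i+1}^{0.2}$, so the induction continues around the cycle.

Each later window increases $d_{j+i}$ by at most $N_g^{0.6}$. After all $g$ windows, whose total length is $O(\lambda)$, we thus have $\|x\|=O(\lambda^{0.6})<\lambda/4$. This proves (19).

*Step 2: return times.* We use a state-dependent drift argument in the manner of [19]. Fix $p+2<\ell<\mu$. By Lemma 1, Doob's inequality and Hölder's inequality, for any event $\mathcal E$, any $t>0$ and any $\delta\in(0,1)$,

$$
\mathbb E\big[\|x(N)\|^t\,\mathbf 1_{\mathcal E}\big]\le C_{t,\delta}\big(1+\|x(0)\|+\sqrt N\big)^t\,\mathbb P(\mathcal E)^{1-\delta}.\tag{20}
$$

Starting from norm $\lambda$, stop at the first time at which $\|x\|\le\lambda/4$, or at $\lfloor A\lambda^2\rfloor$ if that comes first. Call this time $\tau$. For large $\lambda$, (19) and (20) give

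$$
\mathbb E\|x(\tau)\|^\ell\le(\lambda/4)^\ell+C_{\ell,\delta}\,\lambda^\ell A^{\ell/2-(1-\delta)\mu/2}.
$$

Choose $\delta$ small, then $A$ large, and then $R\ge1$ large. The right side is then at most $(\lambda/2)^\ell$ for all $\lambda>R$.

Repeat this procedure until a round ends with norm at most $R$. Let $\lambda_i$ be the norm at the start of round $i\ge0$, and set $\lambda_i=0$ once the procedure has ended. Since the future noise is independent of the past at each stopping time, $\mathbb E\lambda_i^\ell\le2^{-i\ell}\lambda_0^\ell$. The hitting time $\tau_R$ of the ball of radius $R$ is at most $A\sum_i\lambda_i^2$. Minkowski's inequality gives

$$
\mathbb E\,\tau_R^{\ell/2}\le C\|x(0)\|^\ell .\tag{21}
$$

*Step 3: uniform moments.* From any state in the ball, the next state has uniformly bounded $\ell$-th moment. By (21), the conditional probability of spending the next $N$ steps outside the ball is at most $CN^{-\ell/2}$.

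Since $x(0)$ lies in the ball, we may decompose according to the last visit, as in [20]. Using (20) conditionally,

$$
\sup_k\mathbb E\|x(k)\|^p\le R^p+C_{p,\delta}\sum_{N\ge1}N^{p/2-(1-\delta)\ell/2}.
$$

The series converges for small $\delta$, because $\ell>p+2$. ∎

## Appendix B. Proofs for deep GRUs

### Proof of Proposition 1

*Case a. The graph has a cycle.* The cycle lies within one layer, say layer $i$. Disturb only that layer. By Lemma 1 the preceding layers remain in their cubes, so $u^i$ satisfies Assumption 1. The diverging disturbance of Theorem 1 works for every such input.

*Case b. The graph is acyclic.* Let $n$ be the total number of neurons, and set

$$
a=\max_i\|[W_z^i\ \ U_z^i]\|,\qquad b=\|W_z^1\|+\max_i\|b_z^i\|.
$$

Lemma 1 is unchanged. Inequality (8) also holds, with in-neighbours from the preceding layer evaluated at time $k+1$. The proof of (5) uses only bounds valid at all times and lower limits as $k\to\infty$, so it is unaffected by this shift.

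For ISS, define $V$ and $\Delta$ as before and put $t=\Delta+\|w\|$. Since $d_l^+\le d_l+\|w\|$ for every neuron $l$, induction on the level gives $d_j\le\tilde\gamma_m(t)$ at level $m$, where $\tilde\gamma_{-1}=0$ and

$$
\tilde\gamma_m(t)=t\big(1+\exp(b+a+at+a\tilde\gamma_{m-1}(t))\big).
$$

Hence $\Delta\ge\tilde\chi(V)-\|w\|$, with $\tilde\chi(V)=\tilde\gamma_H^{-1}(V/n)$, and

$$
V^+\le V-\tilde\chi(V)+(n+1)\|w\|.
$$

This has the form of (9), and ISS with respect to $\mathcal X$ follows as in the proof of Theorem 1. ∎
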